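# FINITE-SCALE VALIDITY OF LOCAL COMPLEXITY MEASUREMENTS IN DEEP LINEAR NETWORKS OF EVERY WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The local learning coefficient (LLC) is measured by averaging the loss under a tempered posterior with a Gaussian localizer of strength $\gamma$. Existing consistency theorems fix the model and send the inverse temperature $t$ to infinity. In practice, $t$ is much smaller than the number of parameters. We prove a finite-scale guarantee for deep linear networks with squared loss, the standard benchmark for LLC estimation. Let $N$ bound the widths, and put $\tau=t/N$ and $g=\gamma/N$. At every global minimizer, the population measurement differs from the LLC by at most
$$CN^2\left(\frac{\log\tau}{g}+\frac{\log g}{\log\tau}\right),$$
provided $\tau,g\ge2$ and the bracket is small. The constants depend only on the depth and on the conditioning of the minimizer and the inputs. Conversely, a schedule has error $o(N^2)$ for every depth and conditioning only if $\tau,g\to\infty$ and the bracket tends to zero. In particular, the asymptotically valid schedule $\gamma=(\log t)^2$ requires $\log t\gg N$. With Gaussian data, comparable widths, and fixed depth and conditioning, a schedule scaled to the width has vanishing relative error from $n\gg N\log N$ samples. This is about the square root of the parameter count. All results concern exact Gibbs expectations and do not cover sampler error.

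## 1 Introduction

Singular learning theory describes the complexity of a solution by its local learning coefficient, the exponent with which nearby low-loss volume shrinks (Watanabe, 2009; Lau et al., 2025). Its practical appeal is that it can be measured in very large networks. One tempers the loss, adds a Gaussian penalty around the solution, and averages.

The penalty affects what is measured. Anonymous (2027) showed that, for a fixed analytic model, the measurement converges to the LLC when
$$\frac{\log t}{\gamma}\to0,\qquad \frac{\log\gamma}{\log t}\to0. \tag{1}$$
That work leaves finite-scale guarantees open, and the gap is large. One of its experiments uses $t\approx145$ for a network with about $2\times10^5$ parameters. Resolution of singularities, on which the asymptotic theory rests, does not say how large $t$ must be as the dimension grows.

We answer this question for deep linear networks (DLNs). They have singular minimizers with known LLCs, and they supply the main evidence that LLC estimation scales, with tests on up to $10^8$ parameters (Lau et al., 2025; Hitchcock & Hoogland, 2025). The answer is that both $t$ and $\gamma$ in (1) must be divided by the width. We make three contributions.

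- **Finite-scale guarantee.** We bound the error at every global minimizer, with constants that depend on depth and conditioning but not on width (Theorem 1).
- **Exact validity window.** We characterize the schedules that are valid uniformly in the width for every depth and conditioning (Theorem 2).
- **Fewer samples than parameters.** For Gaussian data and comparable widths, the guarantee extends to the empirical loss with $n\gg N\log N$ samples. The center may depend on the data if it lies near a minimizer (Theorem 3 and Corollary 4).

## 2 Related Work

**LLC estimation.** The estimator is due to Lau et al. (2025) and builds on Watanabe (2013). The closest work is Anonymous (2027), who formulates localization validity, proves (1) sufficient, and gives counterexamples at both boundaries. We borrow its problem formulation and its use of secants to pass from partition functions to energies. Its virial identity for the radial vector field is the starting point for Lemma C.5. Ferry et al. (2026) propose a multi-temperature correction for finite samples, and Wang & Yang (2026) give non-asymptotic PAC-Bayes bounds for singular models.

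**Learning coefficients of DLNs.** Aoyagi & Watanabe (2005) and Aoyagi (2024) computed the global learning coefficient. Lehalleur & Rimányi (2024) identified it with half a codimension and expressed it through a quadratic integer program. Hitchcock & Hoogland (2025) compute the LLC at arbitrary minimizers by integer optimization. Our proof recovers these values, and we do not claim them as new.

**Gaussian priors on DLNs.** Tian (2026) expands the evidence for a centered prior and zero target as $t\to\infty$, through its constant term. Hanin & Zlokapa (2023) give exact evidence formulas for scalar outputs and centered priors. A localizer is centered at the solution, which removes the rotational symmetry of these priors.

To our knowledge, no earlier result bounds the relative error of the localized measurement from both sides, uniformly in the dimension, at all well-conditioned minimizers of a singular network.

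## 3 Problem Setup

**Network and excess loss.** A network of depth $L$ has widths $d_0,\dots,d_L\le N$ and weights $W_l\in\mathbb R^{d_l\times d_{l-1}}$. Write $W_{j:k}=W_j\cdots W_{k+1}$ and $\Phi=W_{L:0}$. Fix a parameter $W^*$ with product $B$, and let the inputs have second moment matrix $\Sigma\succ0$. The excess squared loss is
$$K(W)=\tfrac12\|(\Phi-B)\Sigma^{1/2}\|_F^2 .$$
Thus $W^*$ is an arbitrary global minimizer of an arbitrary realizable problem. We use $\|\cdot\|$ for the operator norm. The LLC is
$$\lambda(W^*)=\lim_{s\downarrow0}\lim_{t\to\infty}\frac{-1}{\log t}\log\int_{\|W-W^*\|_F\le s}e^{-tK(W)}\,dW .$$

**Localized measurement.** Given a center $\widehat W$, let $q(W)=\frac12\|W-\widehat W\|_F^2$, and let $\phi_\gamma$ be the Gaussian probability measure proportional to $e^{-\gamma q}$. On the whole parameter space, define
$$Z(t,\gamma)=\int e^{-tK}d\phi_\gamma,\qquad d\pi=\frac{e^{-tK}d\phi_\gamma}{Z(t,\gamma)},\qquad \Lambda(t,\gamma)=t\,\mathbb E_\pi K .$$

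**Example 1** (An asymptotically valid schedule fails at large width). Take $L=2$, all widths equal to $N$, $\Sigma=I$, and $\widehat W=W^*=(I,0)$. The LLC is $N^2/2$. With $t=N^{10}$ and $\gamma=(\log t)^2$, however, $\Lambda/N^2\to3/8$ as $N\to\infty$. The measurement reports the complexity of the origin. Appendix D gives the proof.

**Width-uniform validity problem.** Consider a sequence of triples $(N,t,\gamma)$ with $N\ge2$ and $t,\gamma>0$. We call it *width-uniformly valid* if, for every fixed $L\ge1$ and $\chi\ge1$,
$$\sup\,N^{-2}\,|\Lambda(t,\gamma)-\lambda(W^*)|\to0 .$$
The supremum is over all depth-$L$ problems with widths at most $N$ that satisfy Assumption 1 below with $\widehat W=W^*$. We will show that $\lambda(W^*)\ge(\min_ld_l)^2/4$. For comparable widths, validity therefore means vanishing relative error.

## 4 Width-Uniform Localization Theory

**Assumption 1** (Conditioning). *The eigenvalues of $\Sigma$ lie in $[1/\chi,\chi]$. Every layer satisfies $\|W^*_l\|,\|\widehat W_l\|\le\chi$. Every nonzero singular value of every partial product $W^*_{j:k}$ is at least $1/\chi$.*

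**Remark.** Every minimizer satisfies this for some $\chi$. There is no restriction on the ranks of the layers or of their products.

**Rank program.** Put
$$\rho=\operatorname{rank}B,\quad n_l=d_l-\rho,\quad p=\rho(d_0+d_L-\rho),\quad \nu_{kj}=\dim\ker W^*_{j:k}.$$
Let $\mathcal R$ be the set of integer vectors $r=(r_0,\dots,r_L)$ with
$$r_0=n_0,\qquad r_L=0,\qquad 0\le r_k-r_j\le\nu_{kj}\quad(k<j). \tag{2}$$
Define
$$D(r)=\sum_{l=1}^L(r_{l-1}-r_l)(n_l-r_l),\qquad \lambda_*=\frac12\Big(p+\min_{r\in\mathcal R}D(r)\Big).$$

**Theorem 1** (Finite-scale guarantee). *For every $L$ and $\chi$ there are $c_0,C>0$ with the following property. Under Assumption 1, $\lambda(W^*)=\lambda_*$. Suppose moreover that $\tau=t/N\ge2$, $g=\gamma/N\ge2$, and*
$$\varepsilon:=\frac{\log\tau}{g}+\frac{\log g}{\log\tau}+\frac{g\,\|\widehat W-W^*\|_F^2}{N\log\tau}\le c_0 .$$
*Then*
$$|\Lambda(t,\gamma)-\lambda(W^*)|\le CN^2\varepsilon,\qquad \left|\frac{-\log Z(t,\gamma)}{\log\tau}-\lambda(W^*)\right|\le CN^2\varepsilon .$$

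**Remark.** With $\widehat W=W^*$ and $\gamma=N\log^2(t/N)$, the error is $O(N^2\log\log\tau/\log\tau)$. This schedule uses only the width and needs no knowledge of the ranks. The second bound shows that the local free energy is $\lambda\log(t/N)$ to leading order. This differs from the classical $\lambda\log t$ when $t$ is polynomial in $N$.

**Theorem 2** (Exact validity window). *A sequence $(N,t,\gamma)$ is width-uniformly valid if and only if $t/N\to\infty$, $\gamma/N\to\infty$, and*
$$\frac{\log(t/N)}{\gamma/N}\to0,\qquad\frac{\log(\gamma/N)}{\log(t/N)}\to0 .$$

**Remark.** At bounded width these conditions reduce to (1). The two schedules recommended by Anonymous (2027) behave very differently once the width grows. The schedule $\gamma=(\log t)^2$ is valid only if $\log t/N\to\infty$, and $\gamma=\log t\log\log t$ only if $\log\log t/N\to\infty$. The necessity of the last condition in Theorem 2 uses networks of every depth.

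**Multiscale ranks.** A free energy bound controls $\Lambda$ only on average over $\log t$. To control it at a given $t$, we split off $p$ regular directions and count the squared singular values of the remaining partial products above each threshold $\delta$. This gives a rank vector $r(\delta)$. The proof compares three quantities with the logarithmic average of $\frac12(p+D(r(\delta)))$ over $1/\tau\le\delta\le1$. Up to $O(N^2\varepsilon)$, the expectation of this average

- equals $\Lambda$, by integration by parts (Lemma C.5);
- is at most $-\log Z/\log\tau$, by a volume estimate (Lemma C.3);
- is at least $\lambda_*$, because $r(\delta)$ nearly satisfies (2) (Lemma C.6).

An explicit set of parameters gives $-\log Z/\log\tau\le\lambda_*+O(N^2\varepsilon)$ and closes the chain (Lemma C.2).

**Limitation and future perspective.** We do not track the dependence of the constants on $L$ and $\chi$, so the bounds give scaling laws rather than numerical error bars. We do not treat nonlinear activations or the time a sampler needs to approximate $\pi$.

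## 5 Empirical Estimator

Let $x_i\sim\mathcal N(0,\Sigma)$ and $y_i=Bx_i+e_i$ with $e_i\sim\mathcal N(0,I)$, all independent, for $i\le n$. Put $\mathcal L_n(W)=\frac1{2n}\sum_i\|y_i-\Phi x_i\|^2$. The estimator of Lau et al. (2025) is
$$\widehat\lambda=t\big(\mathbb E_{\pi_n}\mathcal L_n-\mathcal L_n(\widehat W)\big),\qquad d\pi_n\propto e^{-t\mathcal L_n}d\phi_\gamma .$$

**Theorem 3** (Empirical guarantee). *There are $c_1,C>0$, depending only on $L$ and $\chi$, such that the following holds. Let $0<\alpha<1$ and $2N\le t\le c_1\alpha^2n$. With probability at least $1-\alpha$,*
$$|\widehat\lambda-\lambda(W^*)|\le CN^2\big(\varepsilon+\alpha^{-1/2}(t/n)^{1/4}\big)$$
*simultaneously for all $\gamma\ge2N$ and all centers that satisfy Assumption 1, $\varepsilon\le c_1$, and $\mathcal L_n(\widehat W)\le\mathcal L_n(W^*)$.*

**Corollary 4** (Sample complexity). *Fix $L$, $\chi$ and $a>0$. Consider problems satisfying Assumption 1 with $\widehat W=W^*$, $N\ge2$, and widths in $[aN,N]$. Take $t=n/\log n$ and $\gamma=N\log^2(t/N)$. If $n/(N\log N)\to\infty$, then $\widehat\lambda/\lambda(W^*)\to1$ in probability.*

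**Remark.** At the temperature $t=n/\log n$, the condition $n/(N\log N)\to\infty$ is equivalent to $t/N\to\infty$. By Theorem 2, even the population measurement needs this for width-uniform validity.

## 6 Conclusion

For DLNs of fixed depth and conditioning, the accuracy of the localized measurement is governed by temperature and localization per unit width. The LLC can therefore be measured with far fewer samples than parameters, provided the localizer grows with the width. A polylogarithmic localizer that ignores the width can report the complexity of a different solution even when $t$ is a large power of the model size.

## REFERENCES

Anonymous. Reliable characterization of local model complexity with valid localization. Submission to ICLR, 2027.

M. Aoyagi. Consideration on the learning efficiency of multiple-layered neural networks with linear units. *Neural Networks*, 172:106132, 2024.

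M. Aoyagi and S. Watanabe. Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks*, 18(7):924–933, 2005.

K. Ferry, A. Monod, and K. Yano. Singular geometry of low-rank adaptation. arXiv:2610.32854, 2026.

B. Hanin and A. Zlokapa. Bayesian interpolation with deep linear networks. *PNAS*, 120(23), 2023.

R. Hitchcock and J. Hoogland. From global to local: A scalable benchmark for local posterior sampling. arXiv:2507.21449, 2025, revised version.

E. Lau, Z. Furman, G. Wang, D. Murfet, and S. Wei. The local learning coefficient: A singularity-aware complexity measure. *AISTATS*, 2025.

T. Laurent and J. von Brecht. Deep linear networks with arbitrary loss: All local minima are global. *ICML*, 2018.

S. Pepin Lehalleur and R. Rimányi. Geometry of fibers of the multiplication map of deep linear neural networks. arXiv preprint, 2024.

R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

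R. Schneider and W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.

J. Tian. Small-ball asymptotics of Gaussian matrix products: Open Fermi shells and the Grassmannian. arXiv:2611.22414, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

C. Wang and Y. Yang. PAC-Bayes bounds for Gibbs posteriors via singular learning theory. arXiv:2604.17219, 2026.

S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

S. Watanabe. A widely applicable Bayesian information criterion. *JMLR*, 14:867–897, 2013.

## A NOTATION AND STANDARD FACTS

Constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on $L$ and $\chi$. A matrix is *bounded* if its operator norm is $O(1)$. Singular values $\sigma_i$ are decreasing and padded with zeros. Empty matrices are allowed.

**We multiply Lebesgue measure by $\sqrt N$ in each real coordinate.** For matrix dimensions at most $N$, we use the following facts.

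**(F1)** An operator-norm ball of radius $s$ in $\mathbb R^{a\times b}$ has volume $s^{ab}e^{O(N^2)}$. Indeed, a Gaussian matrix with entry variance $1/N$ has norm at most 4 with probability at least $1/2$ (Vershynin, 2018), and its density on that ball is $e^{O(N^2)}$. By the volumetric covering bound, an operator-norm ball of radius $s\le1$ in $\mathrm O(m)$ has Haar probability at least $(s/3)^{m^2}$.

**(F2)** Volume on $\mathbb R^{m\times\rho}$, for $\rho\le m$, is the image of $b_{m,\rho}|\det A|^{m-\rho}dA\,dO$ under $(A,O)\mapsto O\binom A0$. Here $A$ is $\rho\times\rho$ and $dO$ is Haar probability on $\mathrm O(m)$. This is the linear Blaschke–Petkantschin formula (Schneider & Weil, 2008). Integrating $e^{-N\|\cdot\|_F^2/2}$ shows that $b_{m,\rho}=e^{O(N^2)}$: use $|\det A|^{m-\rho}\le e^{N\|A\|_F^2/4}$ for one bound, and restrict to $\|A-I\|\le1/2$ for the other.

**(F3)** Positive definite $m\times m$ matrices carry a measure $\mu\propto(\det\Omega)^{-(m+1)/2}d\Omega$ that is invariant under $\Omega\mapsto G\Omega G^\top$ for invertible $G$. We normalize it so that its eigenvalue density is
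$$\prod_{i<i'}\frac{|\omega_i-\omega_{i'}|}{\sqrt{\omega_i\omega_{i'}}}\prod_i\frac{d\omega_i}{\omega_i}$$
(Muirhead, 1982). Jensen's inequality for independent uniform $\omega_i\in[1,2]$ gives $\mu(I\preceq\Omega\preceq2I)\ge e^{-CN^2}$.

## B THE RANK PROGRAM

**Lemma B.1** (Feasible ranks).

1. *The set $\mathcal R$ is nonempty, its elements satisfy $0\le r_l\le n_l$, and $(\min_ld_l)^2/4\le\lambda_*\le CN^2$.*
2. *Let $V_l^*\in\mathbb R^{n_l\times n_{l-1}}$ satisfy $\dim\ker V^*_{j:k}=\nu_{kj}$. For each $r\in\mathcal R$ there are subspaces $E_l\subset\mathbb R^{n_l}$ of dimension $r_l$ with $V_l^*E_{l-1}\subset E_l$.*
3. *If $r\in\{0,\dots,N\}^{L+1}$ violates each constraint in (2) by at most $s$, then $p+D(r)\ge2\lambda_*-CNs$.*

*Proof.* (1) Sylvester's inequality shows that $r_l=\operatorname{rank}W^*_{l:0}-\rho$ is feasible. Every feasible vector has $r_l\le\nu_{lL}\le n_l$. Let $m=\min_l d_l$. Then
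$$D(r)\ge\int_0^{n_0}(m-\rho-x)_+\,dx=\tfrac12(m-\rho)^2,\qquad p\ge m^2-(m-\rho)^2 .$$
This gives the lower bound. The upper bound is immediate.

(2) Set $\nu_{kk}=0$. We choose the $E_j$ backward from $E_L=0$, maintaining
$$\dim (V^*_{j:k})^{-1}E_j\ge r_k\qquad(k\le j).$$
For $j=L$ this follows from (2). Given $E_j$, the space $E'=(V_j^*)^{-1}E_j$ has dimension at least $r_{j-1}$. The images $I_k$ of $V^*_{j-1:k}$ are nested. We can therefore choose $E_{j-1}\subset E'$ of dimension $r_{j-1}$ with
$$\dim(E_{j-1}\cap I_k)=\min\{r_{j-1},\dim(E'\cap I_k)\}\quad\text{for all }k.$$
The preimage of $E_{j-1}$ at layer $k$ then has dimension $\min\{\nu_{k,j-1}+r_{j-1},\dim(V^*_{j:k})^{-1}E_j\}\ge r_k$.

(3) Write (2) as $r_L=0$ together with difference constraints $r_k-r_j\le b_{kj}$. Here $b_{kj}=\nu_{kj}$ for $k<j$, $b_{L0}=-n_0$, and all other $b_{kj}$ vanish. Note that $\nu_{0L}=n_0$. The system is feasible, so the directed graph with weights $b$ has no negative cycle.

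Let $\tilde r_k$ be the minimum, over paths starting at $k$, of the weight of the path plus the value of $r$ at its endpoint. This integer vector satisfies the difference constraints. The minimum is attained with at most $L$ edges, so $r_k-Cs\le\tilde r_k\le r_k$. Subtracting $\tilde r_L$ from every coordinate gives a point of $\mathcal R$ within $Cs$ of $r$. Finally, $D$ is $CN$-Lipschitz on $[0,N]^{L+1}$. ∎

## C PROOF OF THE FINITE-SCALE GUARANTEE

Put $\ell=\log\tau$ and $\eta=\log g$. Taking $c_0$ small ensures that $\tau$ exceeds any required constant and that
$$\ell\le g\le\tau^{c_0}.$$

For $L=1$, the measure $\pi$ is Gaussian and $\lambda(W^*)=\lambda_*=d_0d_1/2$. Direct integration gives
$$\Lambda=\lambda_*+O\big((g/\tau)(N^2+\gamma\|\widehat W-W^*\|_F^2)\big),\qquad -\log Z=\lambda_*\ell+O(N^2\varepsilon\ell),$$
which proves the theorem. From now on $L\ge2$.

Absorb $\Sigma^{1/2}$ into $W_1$, enlarging $\chi$ if necessary. Then $K=\frac12\|F\|_F^2$ with $F=\Phi-B$, and the first-layer term of $q$ becomes $\frac12\|(W_1-\widehat W_1)\Sigma^{-1/2}\|_F^2$. Rotate the input and output so that $B=\operatorname{diag}(B_0,0)$, where $B_0$ is $\rho\times\rho$ and $B_0^{\pm1}$ is bounded. Expectations are under $\pi$.

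**Operator-norm confinement.** We first exclude large layers and large residual directions.

**Lemma C.1** (Confinement). *There is a constant $M\ge2\chi$ such that*
$$\mathcal G=\{\max_l\|W_l\|\le M,\ \|F\|\le\tau^{-1/5}\}$$
*has probability at least $1-1/\tau$.*

*Proof.* Let $H=tK+\gamma q$. Every affine bijection $f$ satisfies $\mathbb Ee^{H-H\circ f}=|\det f|^{-1}$. Since $\gamma\ge N\ell$, Markov's inequality and a union bound give the following principle.

(∗) Given at most $\tau^{CN}$ affine bijections with $|\det f|\ge2^{-N}$, with probability at least $1-1/(2\tau)$ none of them lowers $H$ by more than $C'\gamma$.

*Step 1: the layers are bounded.* For a unit vector $x$, let $G_x=I-xx^\top/2$. Apply (∗) to the maps
$$(W_l,W_{l+1})\mapsto(G_x^{\pm1}W_l,\;W_{l+1}G_x^{\mp1}),\qquad W_L\mapsto G_xW_L,$$
with $x$ ranging over $1/\tau$-nets of the unit spheres.

A map of the second kind increases $K$ by at most $C-c\|\Phi^\top x\|^2$ and $q$ by at most $C$. Since $t\ge\gamma$, we get $\|\Phi\|\le C$.

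A map of the first kind preserves $K$. It halves one of the vectors $W_l^\top x$, $W_{l+1}x$ and doubles the other. If these have norms $a$ and $b$ respectively, $q$ increases by at most $-ca^2+Cb^2+C$. Hence $a\le Cb+C$. Put $R=\max_l\|W_l\|$. For all unit vectors $x$ we obtain
$$\|W_l^\top x\|\le C_1\|W_{l+1}x\|+e,\qquad\|W_{l+1}x\|\le C_1\|W_l^\top x\|+e,$$
where $C_1\ge1$ and $e=C(1+R/\tau)$.

If $e>(2C_1)^{-2L}R$, then $R\le C$ because $\tau$ is large. Otherwise the second inequality gives $\|W_1\|\ge(2C_1)^{-L}R$. Start from a top right singular vector $x_0$ of $W_1$, and set $a_l=\|W_lx_{l-1}\|$ and $x_l=W_lx_{l-1}/a_l$. Since $\|W_l^\top x_l\|\ge a_l$, the first inequality gives $a_{l+1}\ge a_l/(2C_1)$ inductively. Thus $C\ge\|\Phi\|\ge\prod_la_l\ge(cR)^L$. In both cases $R\le M$.

*Step 2: low-rank changes barely reduce the loss.* Consider perturbations $\Delta$ whose layers have rank at most 3 and norm at most a sufficiently large constant. They have a $1/\tau$-net of size $\tau^{CN}$. When $R\le M$, each such perturbation changes $q$ by $O(1)$. Also $K(W+\Delta)$ is $C$-Lipschitz in operator norm on this set, because the gradient of $K$ is bounded and differences have rank at most 6. Applying (∗) to the translations in the net gives
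$$K(W+\Delta)\ge K(W)-\beta\quad\text{for all such }\Delta,\qquad\beta=Cg/\tau. \tag{3}$$
Let $(y,x)$ be a top singular pair of $F\Phi^\top$. The perturbation $\Delta_L=-\sqrt\beta\,yx^\top W_L$ changes $K$ by $-\sqrt\beta\|F\Phi^\top\|+O(\beta)$. Together with the analogous perturbation of $W_1$, this gives
$$\|F\Phi^\top\|+\|\Phi^\top F\|\le C\sqrt\beta. \tag{4}$$

*Step 3: if $\rho\ge1$, then $\sigma_\rho(\Phi)\ge c$.* We use a quantitative form of the unused-direction argument for DLN landscapes (Laurent & von Brecht, 2018). Suppose $\sigma_\rho(\Phi)\le\theta<1$. At a hidden layer $l$,
$$\sigma_{d_l}(W_{L:l})\,\sigma_{d_l}(W_{l:0})\le\sigma_{d_l}(\Phi)\le\theta .$$
So some unit vector $z_l$ has $\|W_{L:l}z_l\|\le\sqrt\theta$ or $\|W_{l:0}^\top z_l\|\le\sqrt\theta$. Multiply $W_l$ on the left and $W_{l+1}$ on the right by $I-z_lz_l^\top$. The product changes by a matrix of rank at most one and norm at most $C\sqrt\theta$. Repeat this at each hidden layer, using the updated network. The total change in the product has rank at most $L$ and norm at most $C\theta^{2^{-L}}$.

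Let $z_0$ be a top right singular vector of the original $F$, and let $z_L=-Fz_0$. Adding $z_lz_{l-1}^\top$ to every layer now adds exactly $-Fz_0z_0^\top$ to the product. The combined perturbation is allowed in (3), and it changes $K$ by $-\frac12\|F\|^2+O(\theta^{2^{-L}})$. Since $\|F\|\ge1/\chi-\theta$, this contradicts (3) for a small constant $\theta$.

*Step 4: the residual is small.* Use the singular bases of $\Phi$, split after index $\rho$. By (4) and Step 3, the blocks $F_{11},F_{12},F_{21}$ are $O(\sqrt\beta)$. Since $B$ has rank $\rho$, we have $B_{22}=B_{21}B_{11}^{-1}B_{12}=O(\beta)$. The lower right block of (4) then gives $\|\Phi_{22}\|^2\le C\sqrt\beta$. Thus $\|F\|\le C\beta^{1/4}\le\tau^{-1/5}$. ∎

**Regular and singular coordinates.** Write $\mathsf L(Y)=\left(\begin{smallmatrix}I&0\\Y&I\end{smallmatrix}\right)$ and $O_0=I$. We parametrize
$$W_l=O_l\begin{pmatrix}A_l&A_l'\\0&V_l\end{pmatrix}O_{l-1}^\top\quad(l<L),\qquad W_L=\mathsf L(Y)\begin{pmatrix}A_L&A_L'\\0&V_L\end{pmatrix}O_{L-1}^\top ,$$
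where $O_l\in\mathrm O(d_l)$, $A_l$ is $\rho\times\rho$, and $V_l$ is $n_l\times n_{l-1}$. Apply (F2) to the hidden layers in turn, and block elimination to the last layer. Volume in $W$ is then the image of a constant $e^{O(N^2)}$ times $\prod_l|\det A_l|^{n_l}\,dA\,dA'\,dV\,dY\,dO$.

Let $P_l=V_{l:0}$, with $P_0=I$, and let $\Psi=P_L$. The product of the triangular factors is $\left(\begin{smallmatrix}T&U\\0&\Psi\end{smallmatrix}\right)$. Here $(T,U)$ equals $A_L\cdots A_2(A_1,A_1')$ plus a term that does not involve $(A_1,A_1')$. We use $(T,U)$ in place of $(A_1,A_1')$ and collect the variables as
$$\xi=(T-B_0,U,Y)\in\mathbb R^p,\qquad V=(V_1,\dots,V_L),\qquad\zeta=\big(O,(A_l,A_l')_{l\ge2}\big).$$
The density in these variables has the form $J=|\det T|^{n_1}J_0(\zeta)$, where $J_0$ is $e^{O(N^2)}$ times a product of powers $|\det A_l|^{O(N)}$. The residual is
$$F=\begin{pmatrix}T-B_0&U\\YB_0&\Psi\end{pmatrix}+\begin{pmatrix}0&0\\Y(T-B_0)&YU\end{pmatrix}. \tag{5}$$
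We lift $\pi$ to these variables.

Let $\mathcal G'$ be defined like $\mathcal G$ with both bounds doubled. On $\mathcal G'$, the matrix $T^{-1}$ and all blocks are bounded. Since $T=A_L\cdots A_1$, every $A_l^{-1}$ is bounded too. Hence on $\mathcal G'$,
$$J=e^{O(N^2)},\qquad\|\xi\|+\|\Psi\|\le C\tau^{-1/5},\qquad K\asymp\|\xi\|_F^2+\|\Psi\|_F^2 . \tag{6}$$
At fixed $\zeta$, the map $(\xi,V)\mapsto W$ is a matrix polynomial with bounded coefficients. Its derivative on $\mathcal G'$ is therefore bounded in both operator and Frobenius norms.

**Lemma C.2** (A large low-loss set). *The set where $\max_l\|W_l-W_l^*\|\le C/g$ and $\|F\|\le C\tau^{-1/2}$ has volume at least $\tau^{-\lambda_*}e^{-CN^2\eta}$. Consequently,*
$$-\log Z\le(\lambda_*+CN^2\varepsilon)\,\ell. \tag{7}$$

*Proof.* Choose coordinates $(0,V^*,\zeta^*)$ for $W^*$, with the first $\rho$ columns of $O_l^*$ spanning the first $\rho$ columns of $W^*_{l:0}$. Since the $A_l^*$ are invertible, $\dim\ker V^*_{j:k}=\nu_{kj}$. Take an optimal $r\in\mathcal R$ and orthonormal bases adapted to the subspaces of Lemma B.1(2). Parametrize
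$$V_l=\mathsf L(y_l)\begin{pmatrix}a_l&a_l'&b_l\\0&z_l&b_l'\end{pmatrix}\mathsf L(-y_{l-1}).$$
The row blocks have sizes $r_l,\ n_l-r_l$. The column blocks have sizes $r_l,\ r_{l-1}-r_l,\ n_{l-1}-r_{l-1}$. The matrix $y_l$ is $(n_l-r_l)\times r_l$, so $y_0$ and $y_L$ are empty. Where all $a_l$ are invertible, this parametrization is injective with Jacobian $\prod_l|\det a_l|^{n_l-r_l}$.

The point $V^*$ has $y=z=0$. The blocks $z_l$ have $D(r)$ entries in total. If $z=0$, each middle factor maps $E_{l-1}$ into $E_l$, so $\Psi=0$.

Increase every singular value of $a_l^*$ by $2/g$, and let $a_l$ range over the ball of radius $1/g$ around the result. All singular values of $a_l$ are then at least $1/g$. Let $z$ and $\xi$ range over balls of radius $\tau^{-1/2}$ around zero. Let all other variables, including $\zeta$, range within $1/g$ of their values at $W^*$. The resulting parameters satisfy the stated bounds. By (F1) and (6), their volume is at least $\tau^{-(p+D(r))/2}e^{-CN^2\eta}$.

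On this set, $tK\le CN^2$ and $\gamma q\le CN^2\varepsilon\ell$. The density of $\phi_\gamma$ is $e^{-\gamma q+O(N^2\eta)}$, and (7) follows. ∎

In particular, $1/Z\le e^{CN^2\ell}$. We have $\mathbb Ee^{tK}=1/Z$ and $\mathbb Ee^{\gamma q/2}\le e^{CN^2}/Z$. These give
$$\mathbb E(tK)^2\le CN^4\ell^2,\qquad\mathbb E\|W-W^*\|_F^2\le CN\ell/g, \tag{8}$$
where the second bound also uses $\|\widehat W-W^*\|_F^2\le N\ell/g$.

**Multiscale ranks.** Define
$$r_l(\delta)=\#\{i:\sigma_i(P_l)^2>\delta\},\qquad\mathcal I=\int_{1/\tau}^1D(r(\delta))\frac{d\delta}\delta,\qquad\mathcal T=\int_{1/\tau}^1r_L(\delta)\frac{d\delta}\delta .$$
Always $|\mathcal I|\le CN^2\ell$. On $\mathcal G'$, concavity of the logarithm gives $\mathcal T\le N\log(1+C\tau K/N)$. By (8), Jensen's inequality and $\ell\le g$,
$$\mathbb E[\mathbf 1_{\mathcal G'}\mathcal T]\le CN\eta. \tag{9}$$

**Lemma C.3** (Volume cost of small singular values). *We have*
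$$p\ell+\mathbb E[\mathcal I\mid\mathcal G]\le-2\log Z+CN^2\eta .$$

*Proof.* Fix a bounded $P=P_{l-1}$, and let $a_j$ be the eigenvalues of $PP^\top$. Let $\mathcal I_l$ be the contribution to $\mathcal I$ of the $l$-th term of $D$. We first show that
$$\int_{\|V_l\|\le C}e^{\mathcal I_l/2}\,dV_l\le e^{CN^2}\ell^N. \tag{10}$$

For a positive definite $n_l\times n_l$ matrix $\Gamma$ with eigenvalues $b_i$, set
$$h(\Gamma)=\sum_{i,j}\log_+\frac{a_j}{b_i}-\sum_{i,i'}\log_+\frac{b_{i'}}{b_i}
=\int_0^\infty\#\{b_i\le\delta\}\big(\#\{a_j>\delta\}-\#\{b_i>\delta\}\big)\frac{d\delta}{\delta}.$$
Changing each $b_i$ by a bounded factor changes $h$ by $O(N^2)$. For $b_i=\max\{\sigma_i(V_lP)^2,1/\tau\}$, the integral over $(0,1)$ equals $\mathcal I_l$ and the rest is $O(N^2)$. Therefore
$$\mathcal I_l=h(\Gamma)+O(N^2),\qquad\Gamma=V_lPP^\top V_l^\top+\tau^{-1}I .$$

By (F3), the set $\{\Gamma^{-1}\preceq\Omega\preceq2\Gamma^{-1}\}$ has $\mu$-measure at least $e^{-CN^2}$. On this set:

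- $h(\Gamma)=h(\Omega^{-1})+O(N^2)$;
- the eigenvalues $\omega_i$ of $\Omega$ lie in $[c,2\tau]$;
- $\|V_l\|_F^2+\operatorname{tr}(\Omega V_lPP^\top V_l^\top)\le CN$.

By Tonelli's theorem, the left side of (10) is at most
$$e^{CN^2}\int_{c\le\omega_i\le2\tau}e^{h(\Omega^{-1})/2}\int e^{-\frac N2\|V_l\|_F^2-\frac N2\operatorname{tr}(\Omega V_lPP^\top V_l^\top)}\,dV_l\,d\mu(\Omega).$$
The inner integral is $e^{O(N^2)}\prod_{i,j}(1+\omega_ia_j)^{-1/2}$, which absorbs the first sum in $h(\Omega^{-1})/2$. The second sum absorbs the product over pairs in (F3), because $|\omega-\omega'|/\sqrt{\omega\omega'}\le\sqrt{\omega/\omega'}$ for $\omega\ge\omega'$. What remains is $\int\prod_id\omega_i/\omega_i\le(C\ell)^N$. This proves (10).

Now integrate $\mathbf 1_{\mathcal G}e^{-tK+\mathcal I/2}$ against $\phi_\gamma$ in the coordinates $(\xi,V,\zeta)$. By (6), the $\xi$-integral is at most $(C/\tau)^{p/2}$. Apply (10) for $l=L,\dots,1$, and (F1) to the bounded blocks of $\zeta$. Since $\ell\le g$,
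$$\mathbb E[\mathbf 1_{\mathcal G}e^{\mathcal I/2}]\le Z^{-1}\tau^{-p/2}e^{CN^2\eta}.$$
Jensen's inequality and $\pi(\mathcal G)\ge1/2$ finish the proof. ∎

**A multiscale virial identity.** We next construct a small vector field that nearly dilates the residual. The spectral projections of different partial products do not commute. The following square-function estimate shows that the resulting errors are small after averaging over the threshold.

**Lemma C.4** (Averaging over thresholds). *Let $0\preceq S'\preceq A^2S$ with $A>0$, and put $Q(\delta)=S(S+\delta)^{-1}$ and $Q'(\delta)=S'(S'+\delta)^{-1}$. For $k\ge1$ and unit vectors $x,y$,*
$$\int_0^\infty\big|y^\top Q'(\delta)(I-Q(k\delta))x\big|\frac{d\delta}\delta\le3A+\log k .$$

*Proof.* Let $w(s)=\sqrt s/(1+s)$, so that $\int_0^\infty w(s)^2ds/s=1$. For $a\ge b$,
$$|y^\top Q'(a)(I-Q(b))x|=\big|\big\langle S'^{1/2}(S'+a)^{-1}y,\;S'^{1/2}b(S+b)^{-1}x\big\rangle\big|\le A\,\|w(S'/a)y\|\,\|w(S/b)x\|.$$
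Put $X=Q(\delta)-Q(k\delta)$ and $X'=Q'(\delta)-Q'(k\delta)$. Then
$$Q'(\delta)(I-Q(k\delta))=X'X+Q'(k\delta)(I-Q(k\delta))+Q'(\delta)(I-Q(\delta))-Q'(k\delta)(I-Q(\delta)).$$
By Cauchy–Schwarz and the spectral theorem, each of the last three terms contributes at most $A$. Moreover, $0\preceq X\preceq I$ and $\int X\,d\delta/\delta\preceq(\log k)I$, and likewise for $X'$. So $X'X$ contributes at most $\log k$. ∎

**Lemma C.5** (Energy equals average codimension). *We have*
$$2\Lambda=p+\ell^{-1}\mathbb E[\mathcal I\mid\mathcal G]+O(N^2\eta/\ell).$$

*Proof. Step 1: the field.* For $\delta\in[\tau^{-1},g^{-6L}]$ and $1\le l<L$, set
$$\delta_l=g^{6(L-l)}\delta,\qquad P_l^\sharp=(P_l^\top P_l+\delta_l)^{-1}P_l^\top,\qquad Q_l=P_l^\sharp P_l .$$
Set also $P_0^\sharp=Q_0=I$ and $Q_L=0$. Define a vector field in $V$ by
$$v_l=P_l(I-Q_l)P_{l-1}^\sharp .$$
Let $\bar v$ be its average with respect to $d\delta/\delta$. The averaging interval has logarithmic length $\ell-6L\eta\ge\ell/2$.

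For $1\le l<L$ we have $\|P_l(I-Q_l)\|\le\delta_l^{1/2}$ and $\|P_l^\sharp\|\le\delta_l^{-1/2}$. Hence
$$\|v_l\|\le g^{-3}\ \ (l<L),\qquad\|v_L\|_F\le g^{-3}\sqrt\tau\,\|\Psi\|_F,\qquad\|v_L\|\le\|V_L\|. \tag{11}$$

*Step 2: action on the product.* Let $\partial_v$ denote differentiation along $v$. The product rule and a telescoping sum give
$$\partial_v\Psi=\Psi\sum_{l=1}^L(I-Q_l)Q_{l-1}=\Psi\Big(I+\sum_{l=2}^{L-1}Q_l(I-Q_{l-1})\Big).$$
On $\mathcal G'$ we have $P_l^\top P_l\preceq CP_{l-1}^\top P_{l-1}$. Lemma C.4 with $k=g^6$ yields
$$\partial_{\bar v}\Psi=\Psi(I+E),\qquad\|E\|\le C\eta/\ell. \tag{12}$$

*Step 3: divergence.* This is a resolvent computation of the kind used for loop equations in random matrix theory. For $l<L$, put
$$\Theta=P_{l-1}P_{l-1}^\top,\qquad\Xi=P_{l-1}P_{l-1}^\sharp,\qquad G=(V_l\Theta V_l^\top+\delta_l)^{-1}.$$
Then $v_l=\delta_lGV_l\Xi$, and $\Theta,\Xi$ do not depend on $V_l$. The derivative of $v_l$ with respect to $V_l$ in direction $X$ is
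$$\delta_lGX\Xi-\delta_lG(X\Theta V_l^\top+V_l\Theta X^\top)GV_l\Xi .$$
The linear maps $X\mapsto AXA'$ and $X\mapsto AX^\top A'$ have traces $\operatorname{tr}A\operatorname{tr}A'$ and $\operatorname{tr}(A^\top A')$. Using $V_l\Xi\Theta V_l^\top=P_lQ_{l-1}P_l^\top$, we find
$$\operatorname{div}_{V_l}v_l=(n_l-\operatorname{tr}Q_l)\operatorname{tr}\big((I-Q_l)Q_{l-1}\big)-\operatorname{tr}\big(Q_l(I-Q_l)Q_{l-1}\big).$$
This also holds for $l=L$, where $v_L=V_L\Xi$. Thus $\operatorname{div}v$ differs from $D(\operatorname{tr}Q_0,\dots,\operatorname{tr}Q_L)$ by at most
$$N\sum_{l=2}^{L-1}\big|\operatorname{tr}\big(Q_l(I-Q_{l-1})\big)\big|+\sum_{l=1}^{L-1}\operatorname{tr}\big(Q_l(I-Q_l)\big).$$
On $\mathcal G'$, the first sum averages to $O(N^2\eta/\ell)$ by Lemma C.4. The second averages to $O(N/\ell)$.

For $1\le l<L$, integrating one eigenvalue at a time gives
$$\int_0^\infty|\operatorname{tr}Q_l-r_l(\delta)|\frac{d\delta}\delta\le CN\eta .$$
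For $l=0$ the two ranks agree on the averaging interval. For $l=L$ their integrated difference is at most $\mathcal T$. Since $D$ is $CN$-Lipschitz and $O(N^2)$, on $\mathcal G'$ we obtain
$$\operatorname{div}\bar v=\mathcal I/\ell+O\big((N^2\eta+N\mathcal T)/\ell\big). \tag{13}$$

*Step 4: integration by parts.* Let $u=(\xi,\bar v)$ act on $(\xi,V)$ at fixed $\zeta$. By (5), (6) and (12), on $\mathcal G'$,
$$\partial_uK=2K\big(1+O(\eta/\ell)\big),\qquad\|\partial_uF\|\le C\tau^{-1/5}.$$
Take a Lipschitz function $\vartheta$ with values in $[0,1]$ that equals 1 on $[0,1]$ and 0 on $[3/2,\infty)$. Define the cutoff
$$\psi=\vartheta\big(\max_l\|W_l\|/M\big)\,\vartheta\big(\tau^{1/5}\|F\|\big).$$
It equals 1 on $\mathcal G$ and is supported in $\mathcal G'$. By (11) and the bound on $\partial_uF$, we have $|\partial_u\psi|\le C\mathbf 1_{\mathcal G^c}$ almost everywhere.

The field $\psi Je^{-tK-\gamma q}u$ is Lipschitz and compactly supported in $(\xi,V)$, so its divergence integrates to zero. This gives
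$$\mathbb E[\psi\,t\,\partial_uK]=\mathbb E\big[\psi\,(p+\operatorname{div}\bar v+\partial_u\log J-\gamma\,\partial_uq)\big]+\mathbb E[\partial_u\psi].$$
The last term is $O(1/\tau)$. On $\mathcal G'$,
$$\partial_u\log J=n_1\operatorname{tr}\big(T^{-1}(T-B_0)\big)=O(N^2\tau^{-1/5}).$$
By (6), (11) and $g^6\le\tau$,
$$|\partial_uq|\le C\sqrt N\,\|u\|_F\le Cg^{-3}\sqrt N\big(\sqrt N+\sqrt{\tau K}\big).$$
Then (8) gives $\mathbb E[\psi\gamma|\partial_uq|]\le CN^2\sqrt\ell/g^2\le CN^2/\ell$.

By (9) and (13), the right side of the identity is $p+\ell^{-1}\mathbb E[\mathcal I\mid\mathcal G]+O(N^2\eta/\ell)$, and in particular is $O(N^2)$. Therefore $2\,\mathbb E[\psi\,tK]$ has the same expansion. Finally, Cauchy–Schwarz, (8) and Lemma C.1 give $\mathbb E[(1-\psi)tK]\le CN^2\ell/\sqrt\tau$. ∎

**Lemma C.6** (Localization enforces the rank constraints). *We have*
$$p+\ell^{-1}\mathbb E[\mathcal I\mid\mathcal G]\ge2\lambda_*-CN^2\varepsilon .$$

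*Proof.* Work on $\mathcal G$, and put $m=\|W-W^*\|_F^2$. For a small constant $\theta$, each $W_l-W_l^*$ is a matrix of norm at most $\theta$ plus one of rank at most $m/\theta^2$. Hence $W_{j:k}-W^*_{j:k}$ is a matrix of norm at most $1/(2\chi)$ plus one of rank at most $Cm$. By Assumption 1,
$$\|W_{j:k}x\|\ge c\|x\|\quad\text{on a subspace of codimension at most }\nu_{kj}+Cm .$$
The same holds for $V_{j:k}$. Indeed, $W_{j:k}$ equals $\operatorname{diag}(I,V_{j:k})$ multiplied on both sides by bounded matrices with bounded inverses.

Since $P_j=V_{j:k}P_k$, the min-max principle gives, for $k<j$,
$$r_k(\delta)\le r_j(\delta/C)+\nu_{kj}+Cm,\qquad r_j(\delta)\le r_k(\delta/C).$$
Also $\int_0^\infty(r_l(\delta/C)-r_l(\delta))\,d\delta/\delta\le N\log C$ for every $l$. Let $s(\delta)$ be the largest violation of (2) by $r(\delta)$. It follows that
$$\int_{1/\tau}^1s(\delta)\frac{d\delta}\delta\le C(m\ell+N)+\mathcal T .$$
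Apply Lemma B.1(3) at each $\delta$, integrate, and take expectations using (8) and (9). ∎

*Proof of Theorem 1.* Lemmas C.3, C.5 and C.6, together with (7), give
$$\lambda_*-CN^2\varepsilon\le\Lambda\le\frac{-\log Z}{\ell}+CN^2\varepsilon\le\lambda_*+C'N^2\varepsilon. \tag{14}$$
It remains to identify $\lambda_*$. Fix the network and take $\widehat W=W^*$. Let $\lambda_s$ be the exponent for the ball of radius $s$ in the definition of the LLC. Take $g=A\ell$ for a large constant $A$, and let $t\to\infty$.

The set in Lemma C.2 eventually lies in that ball, so $\lambda_s\le\lambda_*$. Conversely, restricting $Z$ to the ball gives
$$\limsup_{t\to\infty}\frac{-\log Z}{\ell}\le\lambda_s+CNAs^2 .$$
By (14), $\lambda_s+CNAs^2\ge\lambda_*-CN^2/A$. Letting $s\downarrow0$ and then $A\to\infty$ proves $\lambda(W^*)=\lambda_*$. ∎

## D PROOFS OF NECESSITY AND THE EMPIRICAL GUARANTEE

**A two-layer test.** Take $L=2$, all widths equal to $N\ge2$, $\Sigma=I$ and $B=0$. For $0<s\le1$, the rank program gives
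$$\lambda(sI,0)=\frac{N^2}2,\qquad\lambda(0,0)=\frac12\Big\lceil\frac{3N^2}4\Big\rceil\le\frac7{18}N^2 .$$
Center the localizer at $(sI,0)$. Suppose that $\kappa=\tau/g^2\to\infty$ and $g\le\log^2\kappa$.

The substitution $W=aW'$ preserves $\Lambda$. It replaces $(\tau,g,s)$ by $(a^4\tau,a^2g,s/a)$. Choose $a\ge1$ with $a^2g=\log^2\kappa$, so that $a^4\tau=\kappa\log^4\kappa$. Now apply Theorem 1 with the origin as target and $\chi=1$. Whenever $gs^2/\log\kappa$ is below an absolute constant, it gives
$$N^{-2}|\Lambda-\lambda(0,0)|\le C\,\frac{gs^2}{\log\kappa}+o(1), \tag{15}$$
with $C$ independent of $s$. In Example 1, $g\to0$ and $\kappa\to\infty$, so (15) proves the claim made there.

*Proof of Theorem 2.* Sufficiency is Theorem 1. For necessity, assume the sequence is valid. We test it on networks with all widths $N$ and $\Sigma=I$.

At depth one, $\Lambda=\frac12N^2\tau/(\tau+g)$ and $\lambda=N^2/2$. Hence $\tau/g\to\infty$.

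At depth $L$ with $W^*=0$, the expectation $\mathbb E_\pi K$ decreases in $t$, so
$$\Lambda\le t\,\mathbb E_{\phi_\gamma}K=\tfrac12N^2\tau/g^L .$$
Since $\lambda\ge N^2/4$, it follows that
$$\liminf\tau/g^L\ge1/2\quad\text{for every }L. \tag{16}$$
In particular, $\kappa=\sqrt{(\tau/g)(\tau/g^3)}\to\infty$.

Suppose that $g\le A\log\kappa$ along a subsequence. Choose a fixed $s$ small enough that the right side of (15) is eventually below $1/18$. The measurement at $W^*=(sI,0)$ then has error at least $N^2/18$. This target satisfies Assumption 1 with $\chi=1/s$, which contradicts validity.

Therefore $g/\log\kappa\to\infty$. It follows that $g,\tau\to\infty$ and that $\log\tau=\log\kappa+2\log g=o(g)$. Finally, (16) gives $\limsup\log g/\log\tau\le1/L$ for every $L$. ∎

*Proof of Theorem 3.* Whiten the inputs as in Appendix C. Put $S=\frac1n\sum_ix_ix_i^\top$ and $R=\frac1n\sum_ie_ix_i^\top$. Then
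$$K_n:=\mathcal L_n-\mathcal L_n(W^*)=\tfrac12\operatorname{tr}(FSF^\top)-\langle F,R\rangle .$$
We have $\mathbb E\|R\|_F^2\le N^2/n$ and $\mathbb E\|S-I\|\le C\sqrt{N/n}$ (Vershynin, 2018). By Markov's inequality and $t\ge N$, with probability at least $1-\alpha$,
$$t|K_n-K|\le b\,(tK+N^2)\quad\text{for all }W,\qquad b=C\alpha^{-1}\sqrt{t/n}. \tag{17}$$
This event does not involve $\gamma$ or $\widehat W$, and the rest of the argument is deterministic. Choose $c_1$ so that $b\le1/4$ and Theorem 1 applies at every temperature in $[t/4,4t]$.

Let $f(s)=-\log Z(st,\gamma)$, and define $f_n$ in the same way with $K_n$ in place of $K$. Theorem 1 gives
$$f'(s)=\lambda(W^*)/s+O(N^2\varepsilon)\qquad(1/4\le s\le4).$$
By (17), $f_n(s)$ lies between $f((1-b)s)-sbN^2$ and $f((1+b)s)+sbN^2$. Hence $|f_n-f|\le CbN^2$ on $[1/2,2]$.

The function $f_n$ is concave, so $f_n'(1)$ lies between its secant slopes on $[1-\sqrt b,1]$ and $[1,1+\sqrt b]$. Thus
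$$t\,\mathbb E_{\pi_n}K_n=f_n'(1)=\lambda(W^*)+O\big(N^2(\varepsilon+\sqrt b)\big).$$
By (17) and the hypothesis on the center, $-bN^2\le tK_n(\widehat W)\le0$. Subtracting this baseline proves the theorem. ∎

*Proof of Corollary 4.* The hypothesis implies $\tau=n/(N\log n)\to\infty$. With $g=\log^2\tau$, both $\varepsilon$ and $t/n=1/\log n$ tend to zero. Apply Theorem 3 for each fixed $\alpha$, and divide by $\lambda(W^*)\ge a^2N^2/4$. ∎
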